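# The Trace Radius of a Sample Set and the Error in Linear Extrapolation over a Trust Region

Claude

*Autonomous unpublished manuscript*

**Abstract.** Error bounds for linear interpolation models usually measure the sample set by its radius. We ask which measure of size the error actually follows. The answer is the *trace radius*, the least root sum of squared semi-axes of an enclosing ellipsoid centered at the base point. For functions with $\nu$-Lipschitz gradient, the worst-case gradient error of every sample set is at least $\nu/2$ times its trace radius. If the sample simplex has no obtuse dihedral angle, the error is at most three times this lower bound, whatever the dimension and however badly poised the set is. For such simplices we also determine the error, up to absolute constants, by a majorizing measure integral of the distances between the sample points. As an application, we prove that the regular simplex is an asymptotically optimal sample set for estimating a gradient from noisy values, and that forward differences are not.

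## 1 Introduction

Let $C^{1,1}_\nu(\mathbb R^n)$ be the class of differentiable functions whose gradient $Df$ is $\nu$-Lipschitz in the Euclidean norm. Let $\hat f$ be the affine function that agrees with $f$ on an affinely independent sample set $\Theta=\{x_1,\dots,x_{n+1}\}\subset\mathbb R^n$. Cao, Wen and Yuan [7] studied the sharp pointwise error
$$z(\Theta,x_0)=\sup_{f\in C^{1,1}_\nu(\mathbb R^n)}|\hat f(x_0)-f(x_0)|.$$
They expressed it as the value of a convex program, and showed that the supremum over quadratics is given by a nuclear norm.

A model-based method for derivative-free optimization (DFO) needs accuracy on a whole trust region, which is normally centered at a sample point. We call that point the *base point*, and we assume throughout that it is $x_{n+1}=0$. The relevant quantities are then
$$Z(\Theta,\Delta)=\sup_{\|x_0\|\le\Delta}z(\Theta,x_0),\qquad \zeta(\Theta)=\sup_{f\in C^{1,1}_\nu(\mathbb R^n)}\|D\hat f-Df(0)\|.$$
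As observed at the end of [7], the second is the value of a nonconvex problem. With $X=[x_1\ \cdots\ x_n]$, the standard estimate [9] is
$$\zeta(\Theta)\le\frac\nu2\sqrt n\,\|X^{-1}\|\max_i\|x_i\|^2. \tag{1.1}$$

Estimates of this type motivate the rule that points far outside the trust region should be replaced. But they are one-sided, and they do not distinguish one distant point from $n$ of them. This leads to our question. *Is there a measure of the size of $\Theta$ that bounds the error of every sample set from below, and that all well-shaped sample sets attain up to a factor independent of $n$?*

There is. Among all ellipsoids that are centered at the base point and contain $\Theta$, minimize $(a_1^2+\dots+a_n^2)^{1/2}$, where the $a_i$ are the semi-axes. We call the minimum the *trace radius* $\eta(\Theta)$. It can be computed by semidefinite programming. Our results are the following.

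1. Every sample set satisfies $\zeta\ge\frac\nu2\eta$. Equality holds for forward differences with arbitrary step sizes.
2. If $\operatorname{conv}(\Theta)$ has no obtuse dihedral angle, then $\zeta\le\frac32\nu\eta$. Consequently $Z(\Theta,\Delta)$ equals $\nu\Delta(\eta+\Delta)$ up to absolute constants.
3. For the same sets, $\zeta/\nu$ is within absolute constants of a majorizing measure integral. In particular, metric dimension two is the threshold for the error to be bounded by a dimension-free multiple of $\nu\operatorname{diam}(\Theta)$.
4. Under both bounded and random noise, the regular simplex minimizes the worst-case gradient error over all sample sets up to a factor $1+O(n^{-1/2})$.

Section 2 collects notation and basic facts about $\eta$. Sections 3, 4 and 5 prove the first three results in order. Section 6 contains the application, and Section 7 describes what our results leave undecided.

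### 1.1 Related Work

The sharp function error inside the simplex is due to Waldron [21], and [7] treats points outside it. For gradients, finite element theory has long replaced poisedness by angle conditions, such as that of Jamet [14]. That theory is concerned with a fixed dimension and measures a simplex by its diameter.

In DFO, upper bounds with explicit dependence on $n$ appear in [4, 9]. They were recently improved for very well poised sets by Chaudhry and Scheinberg [8], and Marchetti and Bonvin [17] compare several such bounds in the presence of noise. The regular simplex is treated in [7, 10]. Lengyel et al. [16] optimize the sample set under noise when the Hessian is known.

In the other direction, testing $f=\frac\nu2\|x\|^2$ gives the classical bound $\zeta\ge\nu R$, where $R$ is the circumradius. For a regular simplex this is too small by a factor of order $\sqrt n$. We know of no earlier lower bound for arbitrary sample sets that is tight, up to an absolute constant, on all nonobtuse simplices.

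Several of our tools come from other fields. The correspondence between nonobtuse simplices and electrical networks is due to Fiedler [13]; see also [6]. The semidefinite program defining $\eta$ is familiar in quantum detection [22], and $\eta$ appears as a factorization norm in differential privacy [11]. Majorizing measures bound stochastic processes with controlled increments [2, 20]. Paszkiewicz [19] proved that they characterize the coefficients of almost everywhere convergent orthogonal series, and Bednorz [3] gave another proof. Section 5 yields a finite, quantitative version of that theorem for all electrical networks, in which orthogonal series correspond to resistors in series.

## 2 Notation and Preliminaries

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_*$ for the sum of the singular values. The all-ones vector is $\mathbf 1$, the coordinate vectors are $e_i$, and $x_{ij}=x_i-x_j$. We write $\underline\zeta(\Theta)$ for the supremum defining $\zeta(\Theta)$ restricted to quadratic functions.

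Let $\ell_1,\dots,\ell_{n+1}$ be the Lagrange polynomials of $\Theta$. Then $D\hat f=\sum_i f(x_i)D\ell_i$ and $\sum_iD\ell_i=0$. The vectors $D\ell_1,\dots,D\ell_n$ are the rows of $X^{-1}$.

Every $f\in C^{1,1}_\nu(\mathbb R^n)$ satisfies
$$|f(v)-f(u)-Df(u)\cdot(v-u)|\le\tfrac\nu2\|v-u\|^2. \tag{2.1}$$
Applying this from each end of a segment to its midpoint and subtracting gives
$$\big|f(u)-f(v)-\tfrac12(Df(u)+Df(v))\cdot(u-v)\big|\le\tfrac\nu4\|u-v\|^2. \tag{2.2}$$
The left side of (2.2) vanishes when $f$ is quadratic.

The next proposition reduces the error on a trust region to the gradient error.

**Proposition 2.1.** *For every $\Delta>0$,*
$$\max\{\underline\zeta(\Theta)\Delta,\ \tfrac\nu2\Delta^2\}\le Z(\Theta,\Delta)\le\zeta(\Theta)\Delta+\tfrac\nu2\Delta^2.$$

*Proof.* Since $\hat f(0)=f(0)$,
$$\hat f(x_0)-f(x_0)=(D\hat f-Df(0))\cdot x_0-\big[f(x_0)-f(0)-Df(0)\cdot x_0\big].$$
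The upper bound follows from (2.1). For a quadratic, the first term is odd in $x_0$ and the bracket is even. The larger of the errors at $\pm x_0$ is therefore the sum of the absolute values of the two terms. The first can be made $\underline\zeta\Delta$, and the second can be made $\nu\Delta^2/2$. ∎

For $A\succeq0$, the ellipsoid $\{A^{1/2}w:\|w\|\le1\}$ contains $y$ exactly when $A\succeq yy^T$. Its squared semi-axes sum to $\operatorname{Tr}A$.

**Definition 2.2.** For $Y=[y_1\ \cdots\ y_n]\in\mathbb R^{n\times n}$, let
$$\eta(Y)=\min\big\{\sqrt{\operatorname{Tr}A}:\ A\succeq y_iy_i^T\text{ for }i=1,\dots,n\big\}.$$
The *trace radius* of $\Theta$ is $\eta(\Theta)=\eta(X)$.

We need two dual descriptions. They are known in other language [11, 22], and we include a proof.

**Lemma 2.3.** *Let $p$ range over probability vectors in $\mathbb R^n$, and let $V=[v_1\ \cdots\ v_n]$ range over orthogonal matrices. Then*
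$$\eta(Y)=\max_p\|Y\operatorname{diag}(p)^{1/2}\|_*=\max_V\Big(\sum_{i=1}^n(v_i\cdot y_i)^2\Big)^{1/2}.$$

*Proof.* We have $\|Y\operatorname{diag}(p)^{1/2}\|_*=\max_V\sum_i\sqrt{p_i}\,v_i\cdot y_i$. The signs of the $v_i$ are free, so maximizing over $p$ shows that the two maxima agree. If $A$ is feasible, then $\sum_i(v_i\cdot y_i)^2\le\sum_iv_i^TAv_i=\operatorname{Tr}A$. Hence the maxima are at most $\eta(Y)$.

For the converse, assume $Y\ne0$. The semidefinite program is strictly feasible. By duality there are $P_i\succeq0$ with $\sum_iP_i=I$ and $\sum_iy_i^TP_iy_i=\eta(Y)^2$. Put $w_i=P_iy_i/(y_i^TP_iy_i)^{1/2}$, or $w_i=0$ if the denominator vanishes. Then $w_iw_i^T\preceq P_i$, so $\|[w_1\ \cdots\ w_n]\|\le1$. With $p_i=y_i^TP_iy_i/\eta(Y)^2$ we obtain
$$\eta(Y)=\sum_i\sqrt{p_i}\,w_i\cdot y_i\le\|Y\operatorname{diag}(p)^{1/2}\|_*.\qquad∎$$

It follows that $\eta$ is a norm and that $\eta(TY)\le\|T\|\eta(Y)$. The choices $p=e_i$, $p=\mathbf 1/n$ and $A=XX^T$ give
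$$\max\Big\{\max_i\|x_i\|,\ \frac{\|X\|_*}{\sqrt n}\Big\}\le\eta(\Theta)\le\|X\|_F. \tag{2.3}$$
Two applications of the Cauchy–Schwarz inequality give $n^2\le\|X\|_*\|X^{-1}\|_*\le\sqrt n\|X\|_*\|X^{-1}\|_F$. Therefore
$$\eta(\Theta)\,\|X^{-1}\|_F\ge n. \tag{2.4}$$

## 3 A Lower Bound for Every Sample Set

Let $u_1,\dots,u_n$ be the orthonormal basis obtained from $x_1,\dots,x_n$ by the Gram–Schmidt process, and let $t_k=u_k\cdot x_k>0$. The vector $x_k-t_ku_k$ lies in the span of $x_1,\dots,x_{k-1}$. Thus, for any vector $g$,
$$g\cdot x_j=0\text{ for all }j<k\quad\Longrightarrow\quad g\cdot u_k=\frac{g\cdot x_k}{t_k}. \tag{3.1}$$
We construct a badly approximated quadratic by pairing this basis with an optimal basis from Lemma 2.3.

**Theorem 3.1.** *Every affinely independent sample set satisfies*
$$\zeta(\Theta)\ge\underline\zeta(\Theta)\ge\frac\nu2\,\eta(\Theta).$$
*Both inequalities are equalities if $x_1,\dots,x_n$ are mutually orthogonal.*

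*Proof.* Let $V$ attain the last maximum in Lemma 2.3 for $X$, and let $U=[u_1\ \cdots\ u_n]$. Define
$$q_k(x)=(u_k\cdot x)(v_k\cdot x),\qquad g_k=D\hat q_k.$$
The function $q_k$ vanishes at $0,x_1,\dots,x_{k-1}$ and equals $t_k\,v_k\cdot x_k$ at $x_k$. By (3.1),
$$g_k\cdot u_k=v_k\cdot x_k. \tag{3.2}$$

For $\varepsilon\in\{-1,1\}^n$, let $f_\varepsilon=\frac\nu2\sum_k\varepsilon_kq_k$. Its Hessian is
$$\tfrac\nu2\big(U\operatorname{diag}(\varepsilon)V^T+V\operatorname{diag}(\varepsilon)U^T\big),$$
which has norm at most $\nu$. Also $Df_\varepsilon(0)=0$. Averaging over all signs and using (3.2),
$$\underline\zeta^2\ge2^{-n}\sum_\varepsilon\|D\hat f_\varepsilon\|^2=\frac{\nu^2}4\sum_k\|g_k\|^2\ge\frac{\nu^2}4\sum_k(v_k\cdot x_k)^2=\frac{\nu^2}4\eta^2.$$

Now suppose the $x_i$ are orthogonal. By (2.1), the component of $D\hat f-Df(0)$ along $x_i$ is at most $\frac\nu2\|x_i\|$ in absolute value, so $\zeta\le\frac\nu2\|X\|_F$. Taking $v_i=x_i/\|x_i\|$ in Lemma 2.3 shows $\eta\ge\|X\|_F$. ∎

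No reverse inequality holds for all sample sets. For $\Theta=\{(1,t),(-1,t),(0,0)\}$, the function $\frac\nu2\|x\|^2$ has gradient error $\nu(1+t^2)/(2t)$, while $\eta$ stays bounded as $t\downarrow0$. The next section shows that this cannot happen without obtuse angles.

## 4 A Matching Upper Bound for Nonobtuse Sample Sets

Let $L$ be the matrix of order $n+1$ with entries $D\ell_i\cdot D\ell_j$, and put $c_{ij}=-[L]_{ij}$ for $i\ne j$. Since $L\mathbf 1=0$, every $y\in\mathbb R^{n+1}$ satisfies
$$\Big\|\sum_iy_iD\ell_i\Big\|^2=y^TLy=\sum_{i<j}c_{ij}(y_i-y_j)^2. \tag{4.1}$$
Applying this to the values of linear functions gives
$$\sum_{i<j}c_{ij}\,x_{ij}x_{ij}^T=I. \tag{4.2}$$

The vectors $D\ell_i$ are inward normals to the facets of $\operatorname{conv}(\Theta)$. So the simplex has no obtuse dihedral angle exactly when all $c_{ij}\ge0$. We then call $\Theta$ *nonobtuse*.

Regular simplices are nonobtuse. So is any simplex that has a spanning tree of mutually orthogonal edges. In that case $c_{ij}=\|x_{ij}\|^{-2}$ on the tree and $c_{ij}=0$ elsewhere. The edge lengths are arbitrary, so nonobtuse sets can be arbitrarily badly poised.

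**Theorem 4.1.** *If $\Theta$ is nonobtuse, then*
$$\frac\nu2\eta(\Theta)\le\zeta(\Theta)\le\frac{3\nu}2\eta(\Theta)\qquad\text{and}\qquad\frac\nu2\eta(\Theta)\le\underline\zeta(\Theta)\le\nu\,\eta(\Theta).$$
*Both constants in the second statement are the best possible constants independent of $n$. Moreover,*
$$\tfrac14\,\nu\Delta\big(\eta(\Theta)+\Delta\big)\le Z(\Theta,\Delta)\le\tfrac32\,\nu\Delta\big(\eta(\Theta)+\Delta\big)\quad\text{for all }\Delta>0.$$

For a general sample set, let $\kappa(\Theta)$ be the infimum of $\|T\|\|T^{-1}\|$ over the invertible matrices $T$ for which $T\Theta$ is nonobtuse. It is at most the condition number of the matrix of unit edge directions of any spanning tree.

**Corollary 4.2.** *Every sample set satisfies $\frac\nu2\eta\le\zeta\le\frac{3\nu}2\kappa^2\eta$.*

*Proof.* The function $h=f\circ T^{-1}$ has a $\nu\|T^{-1}\|^2$-Lipschitz gradient. Its interpolant on $T\Theta$ satisfies $D\hat f-Df(0)=T^T(D\hat h-Dh(0))$. Apply Theorem 4.1 and $\eta(T\Theta)\le\|T\|\eta(\Theta)$. ∎

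### 4.1 Technical Proofs

We use the following standard fact [5]: a symmetric positive definite matrix with nonpositive off-diagonal entries has an entrywise nonnegative inverse.

The main step is to show that a contraction, even a nonlinear one, cannot increase the trace radius of a nonobtuse set. Its proof adapts the argument that square roots preserve the sign pattern of such matrices; compare [1].

**Lemma 4.3.** *Let $\Theta$ be nonobtuse. Let $y_1,\dots,y_{n+1}\in\mathbb R^n$ satisfy $y_{n+1}=0$ and $\|y_i-y_j\|\le\|x_{ij}\|$ for all $i,j$. Then $Y=[y_1\ \cdots\ y_n]$ satisfies $\eta(Y)\le\eta(\Theta)$.*

*Proof.* By Lemma 2.3 and continuity, it suffices to prove $\|YP^{1/2}\|_*\le\|XP^{1/2}\|_*$ for every diagonal $P\succ0$.

The matrix $L_0=(X^TX)^{-1}$ is the leading $n\times n$ block of $L$. Its off-diagonal entries are nonpositive, and its row sums $c_{i,n+1}$ are nonnegative. Set
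$$Q=P^{-1/2}L_0P^{-1/2},\qquad W=P^{1/2}Q^{1/2}P^{1/2}.$$
The formula $Q^{1/2}=\frac2\pi\int_0^\infty Q(Q+s^2I)^{-1}ds$ gives $W=\frac2\pi\int_0^\infty W_s\,ds$, where
$$W_s=P-s^2P(L_0+s^2P)^{-1}P=P(L_0+s^2P)^{-1}L_0.$$
The matrix $(L_0+s^2P)^{-1}$ is entrywise nonnegative. The first expression therefore shows that the off-diagonal entries of $W_s$ are nonpositive, and the second shows that $W_s\mathbf 1\ge0$.

The symmetric matrix $W$ inherits both properties. Hence all coefficients in
$$\operatorname{Tr}(YWY^T)=\sum_{i<j\le n}(-[W]_{ij})\|y_i-y_j\|^2+\sum_{i\le n}[W\mathbf 1]_i\|y_i\|^2$$
are nonnegative. Since $Q^{-1}=P^{1/2}X^TXP^{1/2}$, it follows that
$$\operatorname{Tr}(YWY^T)\le\operatorname{Tr}(XWX^T)=\operatorname{Tr}Q^{-1/2}=\|XP^{1/2}\|_*.$$
Finally,
$$\|YP^{1/2}\|_*\le\|YP^{1/2}Q^{1/4}\|_F\|Q^{-1/4}\|_F=\big(\operatorname{Tr}(YWY^T)\operatorname{Tr}Q^{-1/2}\big)^{1/2}\le\|XP^{1/2}\|_*.\qquad∎$$

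The next example settles the sharpness claim. Its logarithm is the classical one from triangular truncation [15], and the Toeplitz factorization is the one used in [12].

**Lemma 4.4.** *Let $x_k=e_1+\dots+e_k$ for $k\le n$. Then $\Theta$ is nonobtuse, and*
$$\eta(\Theta)\le\sqrt n\Big(1+\frac{1+\ln n}\pi\Big),\qquad\underline\zeta(\Theta)\ge\frac\nu\pi\sqrt n\,(\ln n-1).$$

*Proof.* The path $0,x_1,\dots,x_n$ has mutually orthogonal edges, so $\Theta$ is nonobtuse.

Let $a_j=\binom{2j}j4^{-j}$ be the Taylor coefficients of $(1-t)^{-1/2}$. Let $S$ be the upper triangular Toeplitz matrix with first row $a_0,\dots,a_{n-1}$. Then $X=S^2$. Since $a_j^2\le1/(\pi j)$ for $j\ge1$, each column of $S$ has squared norm at most $\alpha=1+(1+\ln n)/\pi$. As $x_k=S(Se_k)$, the matrix $A=\alpha SS^T$ is feasible in Definition 2.2. Its trace is at most $n\alpha^2$.

For the second bound, define the symmetric matrix $H$ by
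$$[H]_{kk}=0,\qquad [H]_{kj}=\frac{(-1)^k-(-1)^j}{\pi(k-j)}\quad(k\ne j).$$
It couples only even indices with odd ones, and its $(2a,2b+1)$ entry is $1/(\pi(a-b-\frac12))$. This block is a submatrix of the bi-infinite Toeplitz matrix with symbol $ie^{i\theta/2}$, $0<\theta<2\pi$. The symbol has modulus one, so $\|H\|\le1$.

For $f=\frac\nu2x^THx$, the $k$th component of $D\hat f$ is $\nu\sum_{j<k}[H]_{kj}$. Its absolute value is
$$\frac{2\nu}\pi\sum_{j<k,\ j\text{ odd}}\frac1j\ge\frac\nu\pi\ln k.$$
Hence $\|D\hat f\|\ge\nu\ln(n!)/(\pi\sqrt n)\ge\frac\nu\pi\sqrt n(\ln n-1)$. ∎

*Proof of Theorem 4.1.* The lower bounds and their sharpness come from Theorem 3.1.

For the upper bounds, subtract a linear function so that $Df(0)=0$, and let $g_i=Df(x_i)$. Apply Lemma 4.3 to the vectors $g_i/\nu$. It provides a matrix $B$ with $B\succeq g_ig_i^T$ for all $i$ and $\operatorname{Tr}B\le\nu^2\eta^2$. By (2.2),
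$$|f(x_i)-f(x_j)|\le(x_{ij}^TBx_{ij})^{1/2}+\tfrac\nu4\|x_{ij}\|^2. \tag{4.3}$$
Let $A$ be optimal in Definition 2.2 for $X$. Then
$$\|x_{ij}\|^2=x_i\cdot x_{ij}-x_j\cdot x_{ij}\le2(x_{ij}^TAx_{ij})^{1/2}.$$
Insert these bounds into (4.1). Minkowski's inequality and (4.2) give
$$\|D\hat f\|\le\Big(\sum_{i<j}c_{ij}x_{ij}^TBx_{ij}\Big)^{1/2}+\frac\nu2\Big(\sum_{i<j}c_{ij}x_{ij}^TAx_{ij}\Big)^{1/2}=\sqrt{\operatorname{Tr}B}+\frac\nu2\sqrt{\operatorname{Tr}A}\le\frac{3\nu}2\eta.$$

For a quadratic the last term of (4.3) is absent, so $\underline\zeta\le\nu\eta$. By Lemma 4.4, the ratio $\underline\zeta/(\nu\eta)$ comes arbitrarily close to $1$. The bounds on $Z$ follow from Proposition 2.1. ∎

## 5 The Error in Terms of Distances

We now replace the semidefinite program by a quantity that shows how the spacing of the sample points affects the error. Let $d=\operatorname{diam}(\Theta)$. For a probability vector $m\in\mathbb R^{n+1}$ with positive entries, define
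$$b_i(r)=\sum_{j:\ \|x_{ij}\|\le r}m_j,\qquad J_i(m)=\int_0^d\frac{dr}{\sqrt{b_i(r)}},\qquad\mathcal M(\Theta)=\inf_m\max_iJ_i(m).$$
This is the majorizing measure functional associated with second moments [2, 20].

**Theorem 5.1.** *Every sample set satisfies $\eta\le4\mathcal M$. If $\Theta$ is nonobtuse, then also $\mathcal M\le5\eta$, and therefore*
$$\frac\nu{10}\mathcal M(\Theta)\le\zeta(\Theta)\le6\nu\,\mathcal M(\Theta).$$

The first inequality is a form of the known sufficiency of majorizing measures. The second is where nonobtuseness is needed.

### 5.1 Technical Proofs

Fix $m$, and put
$$\bar x=\sum_im_ix_i,\qquad\tilde x_i=x_i-\bar x,\qquad C=\sum_im_i\tilde x_i\tilde x_i^T\succ0.$$
For $s>0$, let
$$K_s=(\operatorname{diag}(m)+s^2L)^{-1},\qquad\theta(s)=\operatorname{Tr}\big(C(C+s^2I)^{-1}\big).$$
The invertible matrix $\Phi$ with rows $(1,\tilde x_i^T)$ satisfies $\Phi^T\operatorname{diag}(m)\Phi=\operatorname{diag}(1,C)$ and $\Phi^TL\Phi=\operatorname{diag}(0,I)$. Hence
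$$[K_s]_{ij}=1+\tilde x_i^T(C+s^2I)^{-1}\tilde x_j. \tag{5.1}$$

We compare this kernel with the radii
$$r_i(s)=\sup\{r\in(0,d]:\ r^2b_i(r)\le s^2\},$$
which resemble those used for facility location in [18]. Since $r^2b_i(r)$ is increasing in $r$, Fubini's theorem gives
$$\int_0^\infty\frac{r_i(s)^2}{s^2}\,ds=\int_0^d2r\int_{r\sqrt{b_i(r)}}^\infty\frac{ds}{s^2}\,dr=2J_i(m). \tag{5.2}$$

One direction of the comparison holds at every point of every sample set.

**Lemma 5.2.** *For all $i$ and $s>0$, $[K_s]_{ii}-1\le2r_i(s)^2/s^2$.*

*Proof.* If $s\ge d$, then $r_i(s)=d$, and the claim follows from (5.1) and $\|\tilde x_i\|\le d$.

Let $s<d$ and $r=r_i(s)$. Since $b_i$ is right-continuous and $b_i(d)=1$, we have $r^2b_i(r)\ge s^2$. Any $y\in\mathbb R^{n+1}$ lists the values on $\Theta$ of an affine function whose gradient has norm $(y^TLy)^{1/2}$. Compare $y_i$ with the $m$-weighted average of $y$ over the ball of radius $r$ about $x_i$. By the Cauchy–Schwarz inequality,
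$$|y_i|\le\Big(\frac{\sum_jm_jy_j^2}{b_i(r)}\Big)^{1/2}+r(y^TLy)^{1/2}\le\Big(\frac1{b_i(r)}+\frac{r^2}{s^2}\Big)^{1/2}(y^TK_s^{-1}y)^{1/2}.$$
Taking $y=K_se_i$ yields $[K_s]_{ii}\le1/b_i(r)+r^2/s^2\le2r^2/s^2$. ∎

For nonobtuse sets, the reverse comparison holds on average.

**Lemma 5.3.** *If $\Theta$ is nonobtuse, then $\sum_im_ir_i(s)^2\le s^2(1+3\theta(s))$.*

*Proof.* We first show that
$$0\le[K_s]_{ij}\le[K_s]_{ii}. \tag{5.3}$$
Nonnegativity follows from the fact quoted in Section 4.1. The vector $w=K_se_i$ satisfies
$$m_jw_j+s^2\sum_{k\ne j}c_{jk}(w_j-w_k)=0\quad\text{for }j\ne i.$$
Its largest entry is positive. If that entry occurred at some $j\ne i$, the left side would be positive. This proves (5.3).

By (5.1) and (5.3), for each $i$ the numbers $[K_s]_{ij}m_j$ form a probability distribution in $j$. Let $\beta_i=\sum_j[K_s]_{ij}m_j\|x_{ij}\|^2$. Split this distribution at distance $r$ from $x_i$. Using (5.3) inside the ball and Markov's inequality outside it,
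$$1\le[K_s]_{ii}\,b_i(r)+\beta_i/r^2.$$
Multiply by $r^2$ and let $r$ increase to $r_i(s)$. This gives
$$r_i(s)^2\le s^2[K_s]_{ii}+\beta_i.$$

It remains to average over $i$. By (5.1), $\sum_im_i[K_s]_{ii}=1+\theta(s)$. Expanding $\|\tilde x_i-\tilde x_j\|^2$ and using (5.1) again,
$$\sum_im_i\beta_i=2\operatorname{Tr}C-2\operatorname{Tr}\big(C(C+s^2I)^{-1}C\big)=2s^2\theta(s).\qquad∎$$

The passage from an average to a maximum is a convexity argument that goes back to Fernique.

**Lemma 5.4.** $\mathcal M(\Theta)\le\sup_m\sum_im_iJ_i(m)$.

*Proof.* Each $J_i$ is convex. So the set of $y\in\mathbb R^{n+1}$ that dominate $(J_i(m))_i$ for some $m$ is convex. It is disjoint from the open orthant $\{y:\max_iy_i<\mathcal M\}$. A separating hyperplane gives a probability vector $\lambda$ with $\sum_i\lambda_iJ_i(m)\ge\mathcal M$ for all $m$. For $m=(1-t)\lambda+t\mathbf 1/(n+1)$ we obtain $\sum_im_iJ_i(m)\ge(1-t)\mathcal M$. Let $t\downarrow0$. ∎

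*Proof of Theorem 5.1.* Fix $m$. By (5.1), Lemma 5.2 and (5.2),
$$\gamma_i:=\tilde x_i^TC^{-1/2}\tilde x_i=\frac2\pi\int_0^\infty([K_s]_{ii}-1)\,ds\le\frac8\pi J_i(m).$$
Let $\gamma=\max_i\gamma_i$. Then $\gamma C^{1/2}\succeq\tilde x_i\tilde x_i^T$ for all $i$, and $\operatorname{Tr}C^{1/2}=\sum_im_i\gamma_i\le\gamma$. Thus $\eta([\tilde x_1\ \cdots\ \tilde x_n])\le\gamma$. Since $\eta$ is a norm and $\|\bar x\|\le d\le J_i(m)$,
$$\eta(\Theta)\le\gamma+\|\bar x\|\le(1+8/\pi)\max_iJ_i(m).$$
This proves $\eta\le4\mathcal M$.

Now let $\Theta$ be nonobtuse. Average (5.2) over $i$. Use Lemma 5.3 for $s\le d$, and $r_i(s)\le d$ for $s>d$. Since $\int_0^\infty\theta(s)\,ds=\frac\pi2\operatorname{Tr}C^{1/2}$, we get
$$2\sum_im_iJ_i(m)\le2d+\frac{3\pi}2\operatorname{Tr}C^{1/2}.$$
With $p_i=m_i/(1-m_{n+1})$ for $i\le n$, we have $C\preceq X\operatorname{diag}(p)X^T$. So $\operatorname{Tr}C^{1/2}\le\eta$ by Lemma 2.3. Also $d\le2\eta$ by (2.3). Lemma 5.4 now gives $\mathcal M\le(2+3\pi/4)\eta\le5\eta$. The bounds on $\zeta$ follow from Theorem 4.1. ∎

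### 5.2 Two Consequences

Let $N(r)$ be the largest size of a subset of $\Theta$ whose pairwise distances all exceed $r$.

**Corollary 5.5.** *If $\Theta$ is nonobtuse, then*
$$\frac\nu{20}\sup_{0<r\le d}r\sqrt{N(r)}\le\zeta(\Theta)\le12\nu\int_0^d\sqrt{N(r)}\,dr.$$

*Proof.* There are $N(r)$ disjoint balls of radius $r/2$ centered at sample points. For any $m$, one of them has mass at most $1/N(r)$. Hence $\mathcal M\ge\frac r2\sqrt{N(r)}$.

Conversely, $\Theta$ can be partitioned into at most $N(r/2)$ sets of diameter at most $r$, so $\sum_im_i/b_i(r)\le N(r/2)$. The Cauchy–Schwarz inequality and Lemma 5.4 give $\mathcal M\le\int_0^d\sqrt{N(r/2)}\,dr$. Now apply Theorem 5.1. ∎

Consider a family of nonobtuse sample sets in growing dimension. A bound $\zeta=O(\nu d)$ requires $N(r)=O((d/r)^2)$. It is guaranteed by $N(r)=O((d/r)^q)$ for any fixed $q<2$. The sets in Lemma 4.4 have $q=2$ and show that the critical exponent does not suffice.

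The second consequence is probabilistic. By Fiedler's correspondence [13], the effective resistances of any finite connected network are the squared distances of a nonobtuse simplex.

**Corollary 5.6.** *Let $\Theta$ be nonobtuse. Consider all real random variables $\xi_1,\dots,\xi_{n+1}$ with $\xi_{n+1}=0$ and $\mathbb E(\xi_i-\xi_j)^2\le\|x_{ij}\|^2$. The largest possible value of $(\mathbb E\max_i\xi_i^2)^{1/2}$ is exactly $\eta(\Theta)$, and so lies between $\mathcal M/5$ and $4\mathcal M$. It is attained with equality in all the increment constraints.*

*Proof.* Expanding in an orthonormal basis of the span of the $\xi_i$, write $\xi_i=y_i\cdot\omega$, where $\mathbb E\,\omega\omega^T\preceq I$ and the $y_i$ satisfy the hypotheses of Lemma 4.3. If $B$ is optimal for $\eta(Y)$, then $\mathbb E\max_i\xi_i^2\le\mathbb E\,\omega^TB\omega\le\eta(\Theta)^2$.

For equality, take an optimal $V$ for $X$ in Lemma 2.3. Let $\omega$ be uniform on $\{\sqrt n\,v_1,\dots,\sqrt n\,v_n\}$, and set $\xi_i=x_i\cdot\omega$. Then $\mathbb E\,\omega\omega^T=I$ and $\mathbb E\max_i\xi_i^2\ge\sum_k(v_k\cdot x_k)^2=\eta(\Theta)^2$. ∎

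For resistors in series, the extremal $\xi_i$ are partial sums of an orthogonal series. That case is the one treated in [3, 19].

## 6 Application in Derivative-Free Optimization

### 6.1 The Best Sample Set under Noise

A lower bound that holds for every sample set lets us optimize over sample sets. Suppose the observed values are $f(x_i)+\xi_i$, so that the computed gradient is
$$\tilde g=\sum_{i=1}^{n+1}(f(x_i)+\xi_i)D\ell_i.$$
Fix $\sigma>0$. We consider two noise models.

- For bounded noise, $\mathcal R_b(\Theta)$ is the supremum of $\|\tilde g-Df(0)\|^2$ over $f\in C^{1,1}_\nu(\mathbb R^n)$ and $|\xi_i|\le\sigma$.
- For uncorrelated noise with mean zero and variance $\sigma^2$, $\mathcal R_s(\Theta)$ is the supremum of $\mathbb E\|\tilde g-Df(0)\|^2$ over the same functions.

In the second model,
$$\mathcal R_s(\Theta)=\zeta(\Theta)^2+\sigma^2\sum_{i=1}^{n+1}\|D\ell_i\|^2. \tag{6.1}$$

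**Theorem 6.1.** *The following statements hold.*

1. *Every sample set satisfies $\mathcal R_b\ge2n\nu\sigma$ and $\mathcal R_s\ge n\nu\sigma$.*
2. *A regular simplex whose circumradius satisfies $\delta^2=2\sqrt n\,\sigma/((\sqrt n+2)\nu)$ has $\mathcal R_b\le2(n+2\sqrt n)\nu\sigma$ and $\mathcal R_s\le(n+2\sqrt n)\nu\sigma$.*
3. *If $x_1,\dots,x_n$ are mutually orthogonal, then $\mathcal R_b\ge4n\nu\sigma$ and $\mathcal R_s\ge\sqrt2\,n\nu\sigma$.*

*Proof.* (1) By (6.1), Theorem 3.1 and (2.4),
$$\mathcal R_s\ge\tfrac{\nu^2}4\eta^2+\sigma^2\|X^{-1}\|_F^2\ge\nu\sigma\eta\|X^{-1}\|_F\ge n\nu\sigma.$$

For bounded noise, repeat the construction of Theorem 3.1 with $V=U$. Take $\xi_k=\varepsilon_k\sigma$ for $k\le n$ and $\xi_{n+1}=0$. Then $\tilde g=\sum_k\varepsilon_k(\frac\nu2g_k+\sigma D\ell_k)$. By (3.1) and (3.2),
$$\big(\tfrac\nu2g_k+\sigma D\ell_k\big)\cdot u_k=\frac{\nu t_k}2+\frac\sigma{t_k}\ge\sqrt{2\nu\sigma}.$$
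The average of $\|\tilde g\|^2$ over the signs is therefore at least $2n\nu\sigma$.

(2) We use two facts from [7, Section 7] about a regular simplex with center $c$ and circumradius $\delta$; the first also appears in [10]. With $\bar\xi$ the mean of the $\xi_i$, they are
$$\|D\hat f-Df(c)\|\le\frac{\sqrt n}2\nu\delta,\qquad\Big\|\sum_i\xi_iD\ell_i\Big\|^2=\frac n{(n+1)\delta^2}\sum_i(\xi_i-\bar\xi)^2.$$
Since $\|c\|=\delta$, we get $\zeta\le a:=(\frac{\sqrt n}2+1)\nu\delta$. With $b=\sqrt n\,\sigma/\delta$, it follows that $\mathcal R_b\le(a+b)^2$ and $\mathcal R_s\le a^2+b^2$. The stated $\delta$ makes $a^2=b^2=\frac12(n+2\sqrt n)\nu\sigma$.

(3) Let $h_i=\|x_i\|$. Take $f=\frac\nu2\|x\|^2$, $\xi_i=\sigma$ for $i\le n$, and $\xi_{n+1}=-\sigma$. The component of $\tilde g$ along $x_i$ is then $\nu h_i/2+2\sigma/h_i\ge2\sqrt{\nu\sigma}$. For random noise, Theorem 3.1 and (6.1) give
$$\mathcal R_s=\sum_{i=1}^n\Big(\frac{\nu^2h_i^2}4+\frac{2\sigma^2}{h_i^2}\Big)\ge\sqrt2\,n\nu\sigma.\qquad∎$$

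The regular simplex is thus asymptotically optimal in both models. It beats forward differences with any step sizes for $n\ge5$ under bounded noise, and for $n\ge24$ under random noise.

### 6.2 Comparison with Similar Results

Suppose $\Theta$ lies in the ball of radius $\Delta$ and is $\Lambda$-poised there, meaning that $|\ell_i|\le\Lambda$ on the ball for $i\le n$. Chaudhry and Scheinberg [8, Theorem 4.3] prove
$$\zeta\le\nu\Delta\sqrt n\,\sqrt{n(\Lambda^2-1)+2}.$$
Our results add three things to this picture.

First, the factor $\sqrt n$ is present for every well-poised set. Poisedness gives $\|X^{-1}\|_F\le\sqrt n\Lambda/\Delta$. By (2.4), Theorem 3.1 and Proposition 2.1,
$$\zeta\ge\frac{\nu\Delta\sqrt n}{2\Lambda},\qquad Z(\Theta,\Delta)\ge\frac{\nu\Delta^2\sqrt n}{2\Lambda}.$$

Second, with exact function values a nonobtuse set needs no poisedness. By (2.3) and Theorem 4.1, it satisfies $\zeta\le\frac32\nu\Delta\sqrt n$ however large $\Lambda$ is.

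Third, the sample points need not stay in the trust region. Forward differences with step $\Delta$ have error $\frac\nu2\sqrt n\Delta$. A sample set can match this only if $\eta\le\sqrt n\Delta$, and every nonobtuse set with $\eta\le\sqrt n\Delta$ comes within a factor of three. For the set in Lemma 4.4, (1.1) gives a bound of order $\nu n^{3/2}$, while the true error has order $\nu\sqrt n\ln n$. When that set is scaled so that $\eta=\sqrt n\Delta$, at least half of its points lie at distance of order $\Delta\sqrt n/\ln n$ from the base point.

## 7 Discussion

The trace radius bounds the gradient error and the trust region error of every sample set from below. On nonobtuse sets it determines both up to absolute constants. In particular, one semidefinite program approximates the nonconvex gradient error problem of [7], at a vertex of such a set, within a factor of three.

We have not optimized the constant $3/2$ in Theorem 4.1. Lemma 4.4 shows that it cannot be replaced by anything smaller than $1$. For obtuse sets, Corollary 4.2 leaves a gap of order $\kappa^2$. The example at the end of Section 3 shows that some dependence on shape is necessary, but we do not have a dimension-free two-sided formula for all simplices. Finally, Theorem 6.1 gives the optimal error under noise only to leading order in $n$. It does not identify the best sample set in a fixed dimension.
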